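# Hiding the Training Path without Utility Loss through Vanishing Perturbations: A Tight Law for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) shows its clients a long sequence of intermediate models. Recent defenses perturb these models by amounts that vanish as training converges, seeking privacy with no loss of utility. A lossless method discloses the optimal model, so it can at best promise that training discloses little else. We determine when this promise can be kept. We require $(\varepsilon,\delta)$-differential privacy between neighboring datasets that have the same minimizer. For $\mu$-strongly convex losses with condition number $\kappa$ in high dimension $d$, the number of clients necessary and sufficient to reduce the error from $R$ to $\alpha$ is, up to absolute constants,

$$\frac{\kappa}{\varepsilon}\left(d\,\log\frac1\delta\int_\alpha^R\min\Big\{1,\frac{\omega(r)}{\mu}\Big\}^2\frac{dr}{r}\right)^{1/2},$$

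where $\omega$ is the modulus of continuity of the Hessians. The cost stays bounded as $\alpha\to0$ exactly when the integral converges, and training can then be made exact. The lower bound allows a trusted server, unlimited private communication, local training, and a different model for every client. We also show that diverse models cannot remove the $\sqrt d$ barrier, even when no clients collude.

## 1. Introduction

FL [1] keeps data on the clients, but the models exchanged during training still expose it. Secure aggregation [2] conceals individual updates and leaves every global model visible. A participating client can exploit such aggregates to recover other clients' data [3]. Differential privacy (DP) prevents this at a cost in accuracy. Already for mean estimation in a ball of radius $R$, error $\alpha$ requires about $R\sqrt d/(\varepsilon\alpha)$ clients [4, 5].

Several works try to avoid that cost by perturbing the models that the server sends out. Goel et al. [6] propose Stochastic Bidirectional Parameter Updates (SBPU), which give each client a different perturbation built from the most recent global updates. These perturbations shrink as training converges. The authors report better resistance to attacks with no loss of utility, but their evidence for privacy is empirical.

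A perturbation that vanishes cannot protect the limit of training. It may still protect the path that leads there. This suggests two questions: 1) When can the path be made private while the limit is left untouched? 2) Can diverse models help when a common model fails?

**Our Contributions:** We determine the number of clients needed for a private path, up to absolute constants, jointly in the dimension, condition number, accuracy, privacy parameters and Hessian regularity (Theorem 1). For general smooth strongly convex losses, the dependence on accuracy is $\sqrt{\log(R/\alpha)}$. It stays bounded precisely under the square-Dini condition $\int_0\omega(r)^2\,dr/r<\infty$. The main technical step is a lower bound showing that every protocol leaks a client's curvature anew at each scale on which the objective is not quadratic. We further show that diverse models and non-colluding clients do not remove the dependence on dimension (Theorem 2).

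## 2. Related work

SBPU [6] and the earlier FedMut [7] diversify the global model using its recent updates. Yang et al. [8] mask the global model so that the server can remove the mask from the returned gradients. These works do not establish a DP guarantee for the clients' views.

Our privacy notion is an instance of the output-constrained DP that He et al. [9] introduced for record linkage. It relaxes the cryptographic requirement that only the output be revealed. In one dimension, the secure median protocol of Aggarwal et al. [10] has a search path that can be simulated from its output. Learner-private optimization [11] has the opposite aim of hiding the minimizer from an observer of the queries.

The closest earlier mechanism is the relative Gaussian mechanism of Hendrikx et al. [12]. They split the sensitivity of a gradient into a relative part and a part at the optimum. The second part forces a noise floor. Our upper bound uses the same split, and the second part vanishes under our definition. Decaying noise [13, 14], noise scaled to the last step [15], and noisy Newton steps [16] are also established tools. To our knowledge, earlier work gives neither the law above nor a matching lower bound for leakage beyond the minimizer.

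Our lower bounds borrow correlation tests from fingerprinting [5], the use of group privacy to gain $\sqrt{\log(1/\delta)}$ from Steinke and Ullman [17], and hidden local modifications from oracle complexity [18].

## 3. Preliminaries

### 3.1. Overview of Federated Learning

There are $K\ge2$ clients with losses $D=(f_1,\dots,f_K)$ on $\mathbb R^d$. Let $F=\frac1K\sum_if_i$, with minimizer $w^*(D)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants whose values may change. A dataset is *admissible* if it satisfies the following assumptions.

**Assumption 1:** Each $f_i$ is $C^2$ and $\mu I\preceq\nabla^2f_i\preceq LI$, with $\kappa=L/\mu\ge4$.

**Assumption 2:** $\|\nabla^2f_i(w)-\nabla^2f_i(w')\|\le\omega(|w-w'|)$. Here $\omega$ is positive and nondecreasing on $(0,\infty)$, and $\omega(r)/r$ is nonincreasing. The choice $\omega\equiv L$ adds nothing to Assumption 1.

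**Assumption 3:** $|w^*(D)|\le R$.

A *protocol* runs in synchronous steps. In each step, the server and clients may exchange arbitrary messages over private channels. Each client may also *evaluate* its loss at one point, obtaining the value, gradient and Hessian. Evaluations are the only access to the losses. The parties' random coins may have any data-independent joint law.

Each client ends with a final model, which we count as its last evaluation point. The protocol makes at most $Q$ evaluations in total, whatever answers it receives. It is *$\alpha$-accurate* if, on every admissible dataset, each client's final model is within $\alpha$ of $w^*$ with probability at least $2/3$.

This model covers local training, secure or encrypted aggregation, a trusted server, and every rule for generating diverse models. It does not cover uploading raw data or evaluating a loss at an encrypted model.

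### 3.2. Privacy Leakage Beyond the Final Model

A client's *view* consists of its coins, the messages it receives, and its evaluations with their times.

**Definition 1.** A protocol is *$(\varepsilon,\delta)$-path-private* if the following holds. Let admissible $D,D'$ differ only in $f_i$ and satisfy $w^*(D)=w^*(D')$. Then the joint view $\mathcal V$ of the other clients satisfies, for every measurable $S$,

$$\Pr_D[\mathcal V\in S]\le e^\varepsilon\Pr_{D'}[\mathcal V\in S]+\delta.\tag{1}$$

The two minimizers agree exactly when $\nabla f_i(w^*)=\nabla f_i'(w^*)$. The other clients can compute this one gradient from $w^*$ and their own losses. Definition 1 protects the rest of $f_i$ throughout training. It is weaker than ordinary DP, and Section 5.2 shows how to combine the two.

## 4. Methodology

### 4.1. Parameter Updates with Vanishing Perturbations

The server keeps the perturbation comparable to a scheduled bound $r_t$ on the distance to the optimum. It takes gradient steps at scales where the losses may be far from quadratic, and Newton steps below those scales.

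> **Algorithm 1: Vanishing Perturbations**
>
> Set $w_0=0$ and $r_0=R$. For $t=0,1,\dots$, while $r_t>\alpha/32$:
>
> 1. Broadcast $w_t$ and aggregate the clients' evaluations.
> 2. If $\omega(r_t)>\mu/128$, set $P_t=I/L$, $\ r_{t+1}=(1-\frac1{2\kappa})r_t$, $\ \sigma_t=r_{t+1}/\sqrt{\kappa d}$.
> 3. Otherwise set $P_t=\nabla^2F(w_t)^{-1}$, $\ r_{t+1}=r_t/2$, $\ \sigma_t=r_{t+1}/\sqrt d$.
> 4. Draw a secret $\xi_t\sim\mathcal N(0,I)$ and set $w_{t+1}=w_t-P_t\nabla F(w_t)+\sigma_t\xi_t$.
>
> Broadcast the last iterate $w_T$ as the final model.

Gradient rounds need only the noisy average gradient, which the iterates already determine. If secure aggregation adds the secret noise, these rounds need no trusted server. Newton rounds use Hessians and need a trusted server or a secure linear solve. They never occur when $\omega\equiv L$.

### 4.2. Convergence and Privacy Analysis

Put $\ell=\log(1/\delta)$ and

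$$\eta(r)=\min\Big\{1,\frac{\omega(r)}\mu\Big\},\qquad \mathcal I(\alpha)=\int_\alpha^R\eta(r)^2\frac{dr}r,\qquad K^*=\frac\kappa\varepsilon\sqrt{d\,\ell\,\mathcal I(\alpha)}.$$

**Theorem 1. (Clients needed for a private path)** There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le1$, $0<\delta\le\varepsilon^2/1000$ and $0<\alpha\le R/8000$.

**(a)** If $d\ge\ell$ and $K\ge CK^*$, Algorithm 1 is $(\varepsilon,\delta)$-path-private. It uses $O(\kappa\log(R/\alpha))$ rounds and has error at most $\alpha$ with probability at least $1-\delta$. If $\mathcal I(0)<\infty$, one may also take $\alpha=0$. The infinite run is then path-private, and $w_t\to w^*$ with probability at least $1-\delta$.

**(b)** If $d\,\mathcal I(\alpha)\ge C\ell$ and $d\ge C\log(Q\log(R/\alpha))$, every $\alpha$-accurate, $(\varepsilon,\delta)$-path-private protocol has $K\ge K^*/C$.

Part (b) permits exponentially many evaluations in $d$. Its hard instance hides small nested modifications in the observing clients' losses. Each modification shifts the optimum by an amount that depends on the other clients' curvature. An observer must evaluate inside a modification before the protocol can know that shift. Comparing this first point with the optimum gives one noisy measurement of the curvature per scale. The integral $\mathcal I$ adds up the squared signal-to-noise ratios.

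### 4.3. The Limits of Diverse Models

Diverse models are most promising when clients do not compare what they receive. The dimension barrier remains in that case.

**Theorem 2. (One curious client)** Let $\omega(R)\ge L$, $0<\varepsilon\le1$, $0<\delta\le\varepsilon^2/(1000K^2)$ and $d\ge C(\ell+\log Q)$. Suppose an $(R/8000)$-accurate protocol satisfies Definition 1 with $\mathcal V$ replaced by the view of any single client other than $i$. Then

$$K\ge \frac{\kappa\sqrt{d\ell}}{C\varepsilon}.$$

In this setting, diverse models and the absence of collusion can therefore save at most a factor $O(\sqrt{\mathcal I(\alpha)})$ over Algorithm 1. Full proofs are in the supplementary material.

## 5. Consequences of the Results

### 5.1. Utility at a Fixed Privacy Level

Table 1 evaluates the law for several classes of losses.

| Hessian modulus | $\mathcal I$ | Bounded as $\alpha\to0$? |
|---|---|---|
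| $\omega\equiv L$ | $\mathcal I(\alpha)=\log(R/\alpha)$ | No |
| $\mu\log^{-1/2}(eR/r)$ | $\mathcal I(\alpha)=\log\log(eR/\alpha)$ | No |
| $\mu\log^{-p}(eR/r)$, $\frac12<p\le1$ | $\mathcal I(0)=1/(2p-1)$ | Yes |
| $Mr^p$, $0<p\le1$, $MR^p\ge\mu$ | $\mathcal I(0)=\frac1p\big(\log\frac{MR^p}\mu+\frac12\big)$ | Yes |

*Table 1. The number of clients needed is $\Theta(\kappa\sqrt{d\ell\mathcal I}/\varepsilon)$. The logarithmic moduli are taken to be constant for $r\ge R$.*

Within the range of Theorem 1, the best error for general smooth strongly convex losses is thus

$$R\exp\Big(-\Theta\Big(\frac{\varepsilon^2K^2}{\kappa^2d\log(1/\delta)}\Big)\Big).$$

With Hölder Hessians, a finite federation can converge to the exact minimizer on a finite privacy budget.

### 5.2. Protecting the Final Model

The proof of Theorem 1(a) gives more than Definition 1. The transcript equals $\mathcal M(D,w^*(D))$, where $\mathcal M(\cdot,x)$ is $(\varepsilon,\delta)$-DP in the ordinary sense for each fixed $|x|\le R$.

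This combines with objective perturbation [19]; see also [20] for gradient descent on perturbed objectives. Let the server add one secret random vector $b$ to every aggregated gradient. The transcript becomes $\mathcal M(D,x)$ with $x=\arg\min(F+\langle b,\cdot\rangle)$.

Suppose $x$ is $(\varepsilon_0,\delta_0)$-DP and $\Pr[|x|>R]\le\delta_1$. Apply adaptive composition [21] to the mechanism that aborts when $|x|>R$, then add the probability of aborting. The entire transcript is $(\varepsilon_0+\varepsilon,\delta_0+\delta+\delta_1)$-DP in the ordinary sense.

## 6. Conclusion and Future Work

Vanishing perturbations can make the training path private without moving its limit. The number of clients this takes is governed by one integral of the Hessian modulus, and no protocol in our model improves on it by more than a constant factor. Our results concern strongly convex losses and give no guarantee for deep networks. It also remains open how much of the factor $\sqrt{\mathcal I(\alpha)}$ diverse models can save when clients do not collude.

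# Supplementary Material

Assumption 2 gives the following inequalities, which we use throughout:

$$\omega(ar)\le a\,\omega(r)\ \text{ and }\ \eta(ar)\le a\,\eta(r)\quad(a\ge1),\qquad \omega(r)\min\{1,t/r\}\le\omega(t).\tag{2}$$

## A. Proof of Theorem 1(a)

Fix $x$ with $|x|\le R$ and a dataset $D$ satisfying Assumptions 1 and 2. Let $\mathcal M(D,x)$ be the sequence of iterates of Algorithm 1 with $\nabla F(w_t)$ replaced by $\nabla F(w_t)-\nabla F(x)$. The real run is $\mathcal M(D,w^*(D))$. Put $e_t=w_t-x$.

Write $\|X\|_m=(\mathbb E|X|^m)^{1/m}$. We use Gaussian concentration in this form [22]: an $A$-Lipschitz function $h$ of a standard Gaussian vector satisfies $\|h-\mathbb Eh\|_m\le2A\sqrt m$ for $m\ge1$.

**Lemma 1.** There are nonnegative random variables $X_t$ with $\|X_t\|_{4d}\le10$ such that, with probability at least $1-e^{-4d}$, we have $|e_t|\le r_tX_t$ for all $t$.

*Proof.* All gradient rounds precede all Newton rounds. Let $t_0$ be the number of gradient rounds.

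The noiseless gradient update of $e_t$ fixes $0$ and is $q$-Lipschitz, where $q=1-1/\kappa$. With $p=1-1/(2\kappa)$ we have $q\le p^2$. Hence, for $t\le t_0$,

$$A_t^2:=\sum_{s<t}q^{2(t-1-s)}\sigma_s^2\le\frac{r_t^2}{\kappa d}\sum_{i\ge0}p^{2i}\le\frac{2r_t^2}d.$$

It follows that $\mathbb E|e_t|^2\le q^{2t}R^2+dA_t^2\le3r_t^2$. By Cauchy–Schwarz, $|e_t|$ is an $A_t$-Lipschitz function of $(\xi_s)_{s<t}$. So $X_t=|e_t|/r_t$ satisfies $\|X_t\|_{4d}\le\sqrt3+4\sqrt2<10$.

In a Newton round, let $H=\nabla^2F(w_t)$ and

$$\rho_i=\nabla^2f_i(w_t)e_t-\nabla f_i(w_t)+\nabla f_i(x),\qquad\bar\rho=\frac1K\sum_i\rho_i.$$

Then

$$e_{t+1}=H^{-1}\bar\rho+\sigma_t\xi_t,\qquad|\rho_i|\le\omega(|e_t|)\,|e_t|.\tag{3}$$

If $|e_t|\le32r_{t_0}$, then $\omega(|e_t|)\le\mu/4$, and so $|e_{t+1}|\le|e_t|/4+\sigma_t|\xi_t|$.

For $t\ge t_0$ define $X_{t+1}=X_t/2+|\xi_t|/\sqrt d$. The last summand has $4d$-norm at most $5$, so $\|X_t\|_{4d}\le10$. By induction, $|e_t|\le r_tX_t$ for all $t$ unless $r_tX_t>32r_{t_0}$ for some $t\ge t_0$. By Markov's inequality, that event has probability at most

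$$\sum_{i\ge0}\Big(\frac{10}{32\cdot2^i}\Big)^{4d}\le e^{-4d}.\qquad\square$$

Since $r_T\le\alpha/32$, Lemma 1 gives $\Pr[|e_T|>\alpha]\le2e^{-4d}\le\delta$. For $\alpha=0$, the sum $\sum_t\mathbb E[r_tX_t]$ is finite, so $r_tX_t\to0$ almost surely. This proves the accuracy claims. The round bound follows from the schedule.

**Lemma 2.** If $d\ge\ell$ and $K\ge CK^*$, then $\mathcal M(\cdot,x)$ is $(\varepsilon,\delta)$-DP under any replacement of one loss that preserves Assumptions 1 and 2.

*Proof.* Run the mechanism on $D$, and let $D'$ be a neighbor. Let $\Delta_t$ be the conditional mean of $w_{t+1}$ given $w_t$ under $D$, minus that under $D'$.

In a gradient round, $|\Delta_t|\le|e_t|/K$. In a Newton round, (3) gives

$$|\Delta_t|\le\|H^{-1}-H'^{-1}\|\,|\bar\rho|+\frac{|\bar\rho-\bar\rho'|}{\mu}\le\frac{\kappa+2}{K\mu}\,\omega(|e_t|)\,|e_t|.$$

Let $\mathcal I_t=\int_{r_{t+1}}^{r_t}\eta(r)^2\,dr/r$. By (2), $\mathcal I_t\ge c/\kappa$ in a gradient round. In a Newton round, $\mathcal I_t\ge c\,\eta(r_t)^2$ and $\omega(r_t)=\mu\eta(r_t)$. On the event of Lemma 1, both cases give

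$$\frac{|\Delta_t|^2}{\sigma_t^2}\le\frac{C\kappa^2d}{K^2}\,\mathcal I_t\,(1+X_t)^4.$$

For $\alpha>0$ we have $r_T>\alpha/64$ and $\mathcal I(\alpha)\ge\eta(\alpha)^2\log8000$. Therefore

$$\sum_t\mathcal I_t\le\mathcal I(\alpha)+\eta(\alpha)^2\log64\le2\mathcal I(\alpha).$$

Minkowski's inequality gives $\|\sum_t\mathcal I_t(1+X_t)^4\|_d\le2\cdot11^4\,\mathcal I(\alpha)$. By Markov's inequality, except with probability $e^{-2d}+e^{-4d}\le\delta/2$,

$$V:=\sum_t\frac{|\Delta_t|^2}{\sigma_t^2}\le\frac{C\kappa^2d\,\mathcal I(\alpha)}{K^2}\le v:=\frac{\varepsilon^2}{16\ell}.$$

The log-likelihood ratio of the transcript is $N+V/2$, where $N=\sum_t\langle\Delta_t,\xi_t\rangle/\sigma_t$. Successive conditioning gives $\mathbb E\exp(\lambda N-\lambda^2V/2)=1$. Taking $\lambda=\varepsilon/(2v)$,

$$\Pr[N\ge\varepsilon/2,\ V\le v]\le e^{-\varepsilon^2/(8v)}=\delta^2.$$

So the log-likelihood ratio exceeds $\varepsilon$ with probability at most $\delta$, which implies DP.

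For $\alpha=0$, the argument applies to every finite prefix, because $\sum_t\mathcal I_t\le\mathcal I(0)$. Every measurable set of infinite transcripts can be approximated by cylinder sets under the sum of the two laws. The DP inequality therefore extends to the infinite run. $\square$

The other clients' views are functions of their own losses and the iterates. Lemma 2 with $x=w^*(D)=w^*(D')$ proves path privacy. $\blacksquare$

## B. Two Tools for the Lower Bounds

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$. Define the *bump*

$$\psi_{z,r,u}(w)=\chi(|w-z|/r)\,\langle u,w-z\rangle.$$

It is supported in the closed ball $B(z,5r)$. On $B(z,4r)$ its gradient is $u$ and its Hessian is zero.

**Lemma 3.** There is an absolute constant $c_1\in(0,1/100]$ such that, whenever $|u|\le2c_1\vartheta r$,

$$\|\nabla^2\psi\|\le\frac\vartheta{50},\qquad\|\nabla^2\psi(w)-\nabla^2\psi(w')\|\le\frac\vartheta{25}\min\Big\{1,\frac{|w-w'|}r\Big\}.$$

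*Proof.* On $4\le|y|\le5$, the first three derivatives of $y\mapsto|y|$ have operator norms bounded independently of $d$. The product rule and scaling give $\|\nabla^2\psi\|\le C_0|u|/r$ and $\|\nabla^3\psi\|\le C_0|u|/r^2$ for an absolute $C_0\ge1$. Take $c_1=1/(100C_0)$. $\square$

We designate $g=\min\{\lfloor K/2\rfloor,\lceil\ell/(2\varepsilon)\rceil\}$ clients as *victims* and call the others *observers*. Since $\kappa\ge4$ and $\lfloor K/2\rfloor\ge K/3$,

$$\min\Big\{1,\frac{g\kappa}K\Big\}\ge\min\Big\{1,\frac{\kappa\ell}{2\varepsilon K}\Big\}.\tag{4}$$

**Lemma 4.** Consider a set of observers whose joint view satisfies (1). Let a random parameter, independent of the coins, determine datasets $D_0,D_1$ and a test on that view. Suppose that on an event $E$ of the parameter:

- both datasets are admissible and differ only in the victims' losses;
- they have a common minimizer, at which each victim has the same gradient in both datasets.

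If $\Pr_{D_0}[E,\text{ accept}]\le\delta$, then $\Pr_{D_1}[E,\text{ accept}]\le6\sqrt\delta/\varepsilon$.

*Proof.* Fix a parameter in $E$ and change the victims one at a time. Every intermediate dataset is admissible and has the same minimizer. Applying (1) $g$ times gives

$$\Pr_{D_1}[\text{accept}]\le e^{g\varepsilon}\big(\Pr_{D_0}[\text{accept}]+\delta/\varepsilon\big).$$

Integrate over $E$ and use $e^{g\varepsilon}\le e/\sqrt\delta$. $\square$

Below, evaluations are ordered by time and then by client index. We write $\mathcal G(r)=\mathcal N(0,r^2I/d)$.

## C. Proof of Theorem 1(b)

**Step 1: The instances.** Let $\gamma=10^{-3}$ and $r_j=\gamma^jR/8$. Let $J\ge1$ be the largest index with $r_J\ge\alpha$. Put $\theta_j=c_1\eta(r_j)$ and $\Theta=\sum_{j=1}^J\theta_j^2$. We have $\eta\le\eta(r_j)$ on $[r_{j+1},r_j]$ and $\eta\le8000\,\eta(r_1)$ on $[r_1,R]$. Hence

$$\Theta\ge c\,\mathcal I(\alpha).\tag{5}$$

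Independently draw $a_j\sim\mathcal G(r_j)$ for $0\le j\le J$ and $u_j\sim\mathcal G(\theta_jr_j)$ for $1\le j\le J$. Set

$$z_j=\sum_{i<j}a_i,\qquad w^*=z_{J+1},\qquad U=\sum_{j=1}^Ju_j,\qquad B_j=B(z_j,5r_j).$$

Every observer has the loss

$$\mu|w|^2-2\mu\sum_{j=1}^J\psi_{z_j,r_j,u_j}(w).$$

For a bit $b$, let $h_0=2\mu$, $h_1=L$, and

$$A_b=2\mu(K-g)+gh_b,\qquad\beta_b=\frac{2\mu(K-g)}{A_b},\qquad s_b=w^*-\beta_bU.$$

In the dataset $D_b$, every victim has the quadratic loss

$$\frac{h_b}2|w|^2-\frac{A_b}g\langle s_b,w\rangle.$$

We have $\beta_0\ge1/2$ and $\beta_1=\beta_0/(1+x)$, where $x=g(L-2\mu)/(2\mu K)\ge g\kappa/(4K)$. Thus

$$\tau:=\beta_0-\beta_1\ge\tfrac1{16}\min\{1,g\kappa/K\}.\tag{6}$$

**Step 2: Admissibility.** Let $E$ be the event that $0.9r_j^2\le|a_j|^2\le4r_j^2$ and $|u_j|\le2\theta_jr_j$ for all $j$. Chi-square tail bounds give $\Pr[E^c]\le CJe^{-cd}$.

On $E$ we have $B_{j+1}\subset B(z_j,3r_j)$, $|w^*-z_j|\le3r_j$ and $|w^*|\le R$. At any point, therefore, at most one bump has a nonzero Hessian. At most two bumps contribute to a difference of Hessians. Lemma 3 with $\vartheta=\eta(r_j)$, together with (2), verifies Assumptions 1 and 2.

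An observer's gradient at $w^*$ is $2\mu(w^*-U)$. A victim's gradient there is $-\frac{K-g}g\,2\mu(w^*-U)$ for either value of $b$. The gradients sum to zero, so $w^*$ minimizes both datasets and Lemma 4 applies.

**Step 3: First entries.** Let $q_j$ be the first point of $B_j$ evaluated by an observer. Set $q_j=z_j$ if there is none.

The *$j$-th truncated run* uses the same coins and victim losses, but gives the observers only the bumps $1,\dots,j-1$. Define $\tilde q_j$ from this run in the same way, and put $\phi_j=(\tilde q_j-z_j)/r_j$. Then $|\phi_j|\le5$.

On $E$, all omitted bumps are supported in $B_j$. The real and truncated runs therefore coincide until an observer first selects a point of $B_j$. So $q_j=\tilde q_j$ on $E$.

**Step 4: A test with a known null bound.** Define

$$y_j^b=a_j-\beta_bu_j,\qquad v_j^b=u_j+\beta_b\theta_j^2a_j.$$

For fixed $b$, these two vectors are jointly Gaussian and uncorrelated, hence independent. Together they determine $(a_j,u_j)$. Moreover $s_b=a_0+\sum_jy_j^b$.

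Run the protocol on $D_b$. Let $\mathcal F_j$ be generated by the coins, $a_0$, all the $y_i^b$, and $v_1^b,\dots,v_{j-1}^b$. These determine $z_j$ and the $j$-th truncated run, so $\phi_j$ is $\mathcal F_j$-measurable. The vector $v_j^b$ is independent of $\mathcal F_j$ and has covariance at most $2\theta_j^2r_j^2I/d$.

Successive conditioning shows that $N_b=\sum_j\langle\phi_j,v_j^b\rangle/r_j$ satisfies $\mathbb Ee^{\lambda N_b}\le e^{25\lambda^2\Theta/d}$. With $t=10\sqrt{\Theta\ell/d}$,

$$\Pr_{D_b}[N_b\ge t]\le\delta,\qquad\Pr_{D_b}[N_b\le-t]\le\delta.\tag{7}$$

The test accepts when

$$S:=\sum_{j=1}^J\frac{\langle q_j-z_j,v_j^0\rangle}{r_j^2}\ge t.$$

On $E$ under $D_0$ we have $S=N_0$. Lemma 4 gives

$$\Pr_{D_1}[E,\ S\ge t]\le6\sqrt\delta/\varepsilon<1/5.\tag{8}$$

On $E$ under $D_1$, the identity $v_j^0=v_j^1+\tau\theta_j^2a_j$ gives

$$S=N_1+\tau\sum_{j=1}^J\theta_j^2\,\frac{\langle q_j-z_j,a_j\rangle}{r_j^2}.\tag{9}$$

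**Step 5: Every first entry is aligned with $a_j$.** Work under $D_1$. Put

$$Y_j=\sum_{i\ge j}y_i^1,\qquad W_j=a_{j-1}+Y_j,\qquad m_j=z_{j-1}+W_j=z_j+Y_j.$$

Let $\mathcal H_j$ be generated by the coins, $a_0,\dots,a_{j-2}$, $u_1,\dots,u_{j-1}$ and $W_j$. These determine $m_j$, the first $j-1$ bumps, and $s_1=m_j-\beta_1\sum_{i<j}u_i$. They therefore determine the $j$-th truncated run.

Gaussian regression gives $a_j=k_jW_j+\zeta_j$, where $k_j=r_j^2/\mathbb E|W_j|^2\le\gamma^2$. The centered Gaussian $\zeta_j$ is independent of $\mathcal H_j$ and has covariance at most $r_j^2I/d$. By a union bound, except with probability $2JQe^{-d/20000}$,

$$|\langle q-m_j,\zeta_j\rangle|\le|q-m_j|\,r_j/100\tag{10}$$

for every $j$ and every evaluation point $q$ of the $j$-th truncated run.

On $E$, summing a geometric series gives $|Y_j-a_j|\le r_j/20$. Hence $|Y_j|\le3r_j$, $|W_j|\le3r_{j-1}$ and $\langle Y_j,a_j\rangle\ge0.8r_j^2$. If a point $q$ satisfying (10) lies in $B_j$, then $|q-m_j|\le8r_j$, and

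$$\begin{aligned}\langle q-z_j,a_j\rangle&=\langle Y_j,a_j\rangle+\langle q-m_j,\,k_jW_j+\zeta_j\rangle\\&\ge0.8r_j^2-8r_j\big(3\gamma r_j+r_j/100\big)\ge r_j^2/2.\end{aligned}\tag{11}$$

**Step 6: Conclusion.** Fix one observer. Given $E$, its final model is within $\alpha\le r_J$ of $w^*$ with probability at least $2/3$. That model lies in every $B_j$, so all the first entries exist.

The assumption on $d$ makes the failure probabilities of $E$ and (10) at most $1/100$ each. By (7), (9) and (11),

$$\Pr_{D_1}\big[E,\ S\ge\tau\Theta/2-t\big]\ge1/2.$$

Comparison with (8) forces $\tau\Theta/2<2t$. With (4), (5) and (6), this yields

$$\min\Big\{1,\frac{\kappa\ell}{2\varepsilon K}\Big\}\le C\sqrt{\frac{\ell}{d\,\mathcal I(\alpha)}}.$$

When the constant in the hypothesis on $d\,\mathcal I(\alpha)$ is large enough, the right side is below $1$. Rearranging gives $K\ge cK^*$. $\blacksquare$

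## D. Proof of Theorem 2

A single observer may not know whether it entered a bump first. We therefore use a test whose null bound holds for every observer.

**Step 1: The instances.** Set

$$r=R/1000,\qquad\nu_1=c_1r^2/R,\qquad\rho=\nu_1/100,\qquad\nu_2=c_1\rho^2/R.$$

All four are absolute constant multiples of $R$. Independently draw $w^*\sim\mathcal G(R/2)$, $u\sim\mathcal G(\nu_1)$ and $v\sim\mathcal G(\nu_2)$. Put

$$h=\min\Big\{\frac L2,\frac{2\mu(K-g)}g\Big\},\qquad A=2\mu(K-g)+gh,\qquad\tau=\frac{gh}A.$$

Then $2\mu\le h\le L/2$ and $\frac18\min\{1,g\kappa/K\}\le\tau\le\frac12$.

Let $Y=(1-\tau)u+\tau v$ and $s=w^*-Y$. In $D_1$, the observers and victims have the respective losses

$$\mu|w|^2-2\mu\,\psi_{w^*,r,u}(w),\qquad\frac h2|w|^2-h\,\psi_{w^*,\rho,v}(w)-\frac Ag\langle s,w\rangle.$$

Define $D_0$ by replacing $v$ with $0$, including in $s$.

Let $E$ be the event that $|w^*|\le R$, $|u|\le2\nu_1$ and $|v|\le2\nu_2$. Since $\omega(R)\ge L$, we have $\omega(x)\ge Lx/R$ for $x\le R$. Lemma 3 with $\vartheta=r/R$ and $\vartheta=\rho/R$ verifies Assumptions 1 and 2 on $E$.

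In both datasets, an observer's gradient at $w^*$ is $2\mu(w^*-u)$ and a victim's is $-\frac{K-g}g\,2\mu(w^*-u)$. So $w^*$ is the common minimizer and Lemma 4 applies.

**Step 2: The tests.** Let $q^i$ be observer $i$'s first evaluation point in $B(w^*,5r)$, or $w^*$ if there is none. Test $i$ accepts when

$$\langle w^*-q^i,v\rangle\ge t:=5r\nu_2\sqrt{2\ell/d}.$$

Under $D_0$, the pair $(w^*,q^i)$ is independent of $v$, so test $i$ accepts with probability at most $\delta$. Lemma 4 and a union bound give

$$\Pr_{D_1}[E,\text{ some test accepts}]\le6K\sqrt\delta/\varepsilon<1/5.\tag{12}$$

**Step 3: The first entry leaks.** The *baseline run* uses $D_1$ with both bumps deleted and $s$ unchanged. It depends only on $s$ and the coins.

Let $\lambda^2=\mathbb E|Y|^2$, so that $\nu_1/2\le\lambda\le\nu_1$. Gaussian regression gives $Y=-ks+\zeta$ with $0\le k\le4\lambda^2/R^2$. Here $\zeta$ is independent of $s$ and the coins, and has covariance at most $\lambda^2I/d$.

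The ratio $\lambda/r$ is bounded below by an absolute constant. So, except with probability $CQe^{-cd}\le1/100$, the event $E$ holds, $0.9\lambda^2\le|Y|^2\le4\lambda^2$, and every baseline evaluation point $q$ satisfies

$$|\langle s-q,\zeta\rangle|\le|s-q|\,\frac{\lambda^2}{100r}.$$

On this event $|s|\le2R$. Each baseline point $q\in B(w^*,5r)$ has $|s-q|\le6r$, and therefore

$$\langle w^*-q,Y\rangle=|Y|^2+\langle s-q,Y\rangle\ge\lambda^2\Big(0.9-\frac{48r}R-0.06\Big)\ge\frac{\lambda^2}2.\tag{13}$$

In particular $|w^*-q|\ge\lambda/4>5\rho$, so no baseline point touches the victims' bump. The real run thus agrees with the baseline run until an observer first selects a point of $B(w^*,5r)$.

Let $\tilde q$ be the first such point in the baseline run, or $w^*$ if there is none. It is a function of the coins, $w^*$ and $Y$. Regress once more:

$$v=\frac{\tau\nu_2^2}{\lambda^2}Y+v^\perp.$$

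The centered Gaussian $v^\perp$ is independent of the coins, $w^*$ and $Y$, and has covariance at most $\nu_2^2I/d$. Hence $\langle w^*-\tilde q,v^\perp\rangle\ge-t$ except with probability $\delta$.

Given $E$, accuracy forces an observer to enter the ball with probability at least $2/3$. By (13), with probability at least $1/2$, the event $E$ holds and the first observer $i$ to enter satisfies

$$\langle w^*-q^i,v\rangle\ge\tau\nu_2^2/2-t.$$

Comparison with (12) forces $\tau\nu_2^2/2<2t$, that is, $\tau\le C\sqrt{\ell/d}$. The lower bound on $\tau$, inequality (4), and the hypothesis $d\ge C\ell$ now give $K\ge c\,\kappa\sqrt{d\ell}/\varepsilon$. $\blacksquare$
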